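# Excitation in the shortest window: invertibility of Toeplitz matrices generated by totally ergodic digital sources of positive entropy

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — Soit une suite stationnaire, totalement ergodique, d'entropie positive, à valeurs dans un alphabet complexe fini. Nous montrons que sa matrice de Toeplitz d'ordre N est inversible avec une probabilité qui tend vers un. Sur un corps fini premier, le corang a la même loi limite que pour des symboles indépendants et uniformes.

**ABSTRACT.** — Consider a stationary, totally ergodic sequence of positive entropy with values in a finite set of complex numbers. We prove that its $N\times N$ Toeplitz matrix is invertible with probability tending to one. Equivalently, $N$ consecutive observation vectors of a transversal filter with $N$ taps excite every direction. For such a sequence with values in a finite prime field, we prove that the corank has the same limiting law as for independent uniform symbols. No independence, finite memory or mixing rate is assumed. Neither total ergodicity nor positive entropy can be omitted. The results are asymptotic and give no rate of convergence.

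## I. INTRODUCTION

This paper determines how soon the sliding-window observation vectors

$$X_k=(x_k,x_{k+1},\dots,x_{k+N-1})^T \tag{1}$$

of a correlated digital signal span the whole space, when $N$ is large. The number of directions left unexcited after $P$ steps is

$$\kappa(P,N)=N-\dim\operatorname{span}(X_1,\dots,X_P). \tag{2}$$

It is the dimension of the kernel of the $P\times N$ Hankel matrix $(x_{i+j-1})$, which becomes a Toeplitz matrix when its columns are reversed. Full excitation requires $P\ge N$.

The question comes from the first lemma of Eweda and Macchi [1]. Their convergence proof for the stochastic gradient algorithm needs a window $P$ for which $E\,\lambda_{\min}(\sum_{k\le P}X_kX_k^T)>0$, that is, for which $\kappa(P,N)=0$ with positive probability. For observations with finite memory $M'$ they obtain $P=NM'$, by retaining only mutually independent vectors. For sliding windows, where $M'\ge N$, this gives $P\ge N^2$. They also suggest that their analysis should extend to more general ergodic models.

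At the minimal value $P=N$ no vector can be discarded, and one faces a singularity problem for random matrices. The methods that go back to Komlós [2] use independent rows, whereas here the whole matrix is made of $2N-1$ samples. For independent uniform symbols in a finite field $\mathbb F_q$, the law of the rank was found by Daykin [3]. Elkies [4] showed that the singularity probability still tends to $1/q$ for independent, identically distributed symbols whose law has a Fourier transform of $\ell^1$ norm less than $\sqrt q$. For independent Gaussian samples invertibility is automatic, and the problem is the size of the least singular value [5]. All these results assume independent samples.

Here we replace independence by two qualitative properties, total ergodicity and positive entropy. Under these assumptions $P=N$ suffices with probability tending to one, and Daykin's law holds in the limit over every finite prime field. Our setting is narrower than that of [1] in that we treat only sliding windows of finite-valued signals. Within it, the memory may be infinite and the signal need not even be mixing.

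The proof uses homogeneous dynamics over a function field. The relation between Hankel ranks and continued fractions of power series is classical; see [6]. Einsiedler, Fishman and Shapira [7] studied continued fractions of real numbers whose digits have positive entropy. They worked at several places at once and applied Lindenstrauss's rigidity theorem [8]; for rigidity in positive characteristic see [9]. That approach averages along an orbit, which here would mean averaging over $N$. Bénard, He and Zhang [10] obtained equidistribution without averaging for real self-similar measures, which correspond to independent digits.

We take the use of two places from [7], and the strategy of first proving almost full dimension from [10]. Our averaging over scales follows Furstenberg [11] and Hochman and Shmerkin [12]. The balance (13) below is a formula of Ledrappier–Young type [13], and the dichotomy in Appendix III is a discrete relative of the low entropy method of [8]. No theorem from [7–13] is used in the proof.

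## II. THEOREM

Write $x_i^j=(x_i,\dots,x_j)$. Let $H$ denote Shannon entropy and $I(\cdot\,;\cdot)$ mutual information.

**THEOREM.** — *Let $(x_k)_{k\in\mathbb Z}$ be a stationary sequence with values in a finite set $\mathcal A$. Assume that*

$$\text{for every } m\ge1,\ \text{the shift by } m \text{ positions is ergodic}, \tag{A.1}$$

$$\eta:=\lim_{n\to\infty} n^{-1}H(x_1^n)>0. \tag{A.2}$$

*(a) If $\mathcal A\subset\mathbb F_p$ with $p$ prime, and spans are taken over $\mathbb F_p$, then for all fixed $k\ge0$ and $j\ge1$,*

$$\lim_{N\to\infty}\Pr\{\kappa(N+k,N)\ge j\}=p^{\,1-k-2j}. \tag{3}$$

*In particular, the $N\times N$ Hankel matrix is singular with probability tending to $1/p$.*

*(b) If $\mathcal A\subset\mathbb C$, then*

$$\lim_{N\to\infty}\Pr\{\det(x_{i+j-1})_{1\le i,j\le N}\ne0\}=1. \tag{4}$$

Assumption (A.1) is total ergodicity. Assumption (A.2) says that the next symbol is not almost surely a function of the infinite past.

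To see that (A.1) cannot be weakened to ergodicity, put independent signs on one parity class of $\mathbb Z$ and zeros on the other, choosing the class by a fair coin. This source is ergodic and has positive entropy. If $N$ is odd and the odd positions carry zeros, the $(N+1)/2$ odd rows are supported on $(N-1)/2$ columns. Thus the matrix is singular with probability at least $1/2$.

To see that (A.2) cannot be omitted, let $x_k=1_{[0,1/2)}(k\theta+\phi \bmod 1)$ with $\phi$ uniform. Choose $\theta$ irrational with $\operatorname{dist}(q\theta,\mathbb Z)\le q^{-2}$ for infinitely many $q$. This source is totally ergodic. For $N=q+1$, the first and last rows coincide with probability at least $1-4N/q^2$.

## III. PRACTICAL APPLICATIONS

Every nonconstant finite-valued stationary signal with finite memory $M'$ satisfies the assumptions, since it is mixing and $\eta\ge H(x_1)/M'$. This includes the data sequences of an echo canceller. Nonconstant functions of finite irreducible aperiodic Markov chains also qualify.

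In an equalizer one observes $x_k=\mathcal Q(y_k+b_k)$, where $\mathcal Q$ is a finite quantizer and $b$ is i.i.d. noise independent of the signal $y$. The signal may be any totally ergodic stationary sequence, produced by a channel with arbitrary nonlinearity and memory. Then (A.1) holds and $\eta\ge H(x_1\mid y_1)$. So (A.2) holds whenever the noise can change the quantized value.

For real observations and step sizes with $0<\mu_k|X_k|^2<2$, the factor $I-\mu_kX_kX_k^T$ of the gradient algorithm fixes the vectors orthogonal to $X_k$ and strictly shortens all others. A product of $P$ consecutive factors therefore has norm less than one exactly when the corresponding vectors span. By (4) this happens for $P=N$ with probability tending to one. It never happens for $P<N$.

Finally, recall that the linear complexity of a word over $\mathbb F_p$ is the least order of a linear recurrence generating it. Under (A.1) and (A.2), the law of the linear complexity of $x_1^n$ approaches, in total variation, the law for independent uniform symbols. This holds however small $\eta$ is. The deduction is given at the end of Appendix I.

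## IV. PROOF OF THE THEOREM

### IV.1. Notations

Until the last paragraph of the proof, $\mathcal A\subset\mathbb F_p$. Logarithms and entropies are in base $p$. The source and $p$ are fixed.

**States.** Let $t=1/s$, $K=\mathbb F_p((s))$ and $K'=\mathbb F_p((t))$. Put

$$a=\begin{pmatrix}t&0\\0&1\end{pmatrix},\qquad u(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix}.$$

Embed $\Gamma=SL_2(\mathbb F_p[s,t])$ diagonally, and let

$$\Omega=\big(GL_2(K)\times GL_2(K')\big)/\Gamma .$$

Fixing the two determinants defines a *sheet* of $\Omega$. Each sheet carries a unique probability measure, denoted vol, that is invariant under $SL_2(K)\times SL_2(K')$ (Appendix I). By uniqueness, left translations carry these measures to one another. The same holds for right multiplication by $(a,a)$, which normalizes $\Gamma$. A single matrix written on the left acts on the first factor.

The *state* of the word $x_1^n$ is

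$$Z_n=Z(x_1^n)=\big(a^{n+1}u(\varphi_n),\,I\big)\Gamma,\qquad \varphi_n=\sum_{k=1}^n x_ks^k. \tag{5}$$

Since $u(y)a=a\,u(sy)$, we have

$$Z_{n+1}=a\,u(x_{n+1})Z_n,\qquad Z_{n+m}=a^m u\Big(\sum_{i=1}^m x_{n+i}s^{i-1}\Big)Z_n. \tag{6}$$

**Cells.** For $r\ge0$, let $L_r$ be the group of matrices in $SL_2(\mathbb F_p[[s]])$ congruent to $I$ modulo $s^r$. Define $L'_\rho\subset SL_2(\mathbb F_p[[t]])$ in the same way, modulo $t^\rho$.

Fix $\rho\ge0$. For a compact open subgroup $L\subset SL_2(K)$, the *cell* $Lz$ is the orbit $(L\times L'_\rho)z$. For a random point $Z$ taking finitely many values in a sheet, put

$$f_L(z)=\Pr(Z\in Lz)/\operatorname{vol}(Lz).$$

If $L\subset\bar L$, then $f_{\bar L}$ is the average of $f_L$ over $\bar L$. Taking $Z=Z_n$, define the entropy deficit

$$D_n(r)=D_n^\rho(r)=E\log f_{L_r}(Z_n).$$

Since $[L_r:L_{r+1}]\le p^3$,

$$0\le D_n(r)\le D_n(r+1)\le D_n(r)+3. \tag{7}$$

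If the law of $Z_n$ is replaced by its conditional law given a finite block of symbols $\omega$, the mean deficit becomes $D_n(r)+I(L_rZ_n;\omega)$.

**Local laws.** For $r\ge1$, the map $I+s^rw\mapsto w \bmod s$ identifies $L_r/L_{r+1}$ with

$$V=\Big\{w=\begin{pmatrix}w_0&w_+\\ w_-&-w_0\end{pmatrix}\Big\}\cong\mathbb F_p^3 .$$

The *local law* at time $n$ and level $r$ is the random probability on $V$ given by

$$\pi_{n,r}(w)=p^{-3}f_{L_{r+1}}(wZ_n)/f_{L_r}(Z_n).$$

For any function $F$ constant on $L_{r+1}$-cells, invariance of vol gives

$$E\,F(Z_n)=E\sum_w\pi_{n,r}(w)F(wZ_n). \tag{8}$$

In particular $E[1/\pi_{n,r}(0)]\le p^3$.

For $d\in\mathbb F_p$, put $\lambda_d(w)=w_+-2dw_0-d^2w_-$, and let $\mathcal N_d$ be the line spanned by $(w_+,w_0,w_-)=(-d^2,-d,1)$. Put $\lambda_\infty(w)=w_-$, and let $\mathcal N_\infty$ be the $w_+$-axis. Let $\mathcal P_d=\ker\lambda_d$.

For finite $d$, the spaces $\mathcal N_d,\mathcal P_d$ are the images of $\mathcal N_0,\mathcal P_0$ under $w\mapsto u(-d)wu(d)$. The following facts hold in every characteristic:

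- $\mathcal N_d\subset\mathcal P_d$;
- $V=\mathcal N_e\oplus\mathcal P_d$ for $d\ne e$;
- any three of the lines $\mathcal N_d$ span $V$.

For a probability $\pi$ on $V$ with $\pi(0)>0$, define

$$\alpha_d(\pi)=1+\log\pi(\mathcal P_d),\qquad \gamma_d(\pi)=1+\log\frac{\pi(0)}{\pi(\mathcal N_d)},\qquad \tau(\pi)=3+\log\pi(0).$$

Evaluating at $\pi=\pi_{n,r}$, we write

$$\alpha_{n,r}=\alpha_{x_{n+1}},\quad \gamma_{n,r}=\gamma_{x_{n+1}},\quad \beta_{n,r}=\gamma_\infty,\quad \delta_{n,r}=\alpha_\infty,\quad \tau_{n,r}=\tau. \tag{9}$$

These variables are uniformly integrable, by (8). Also $E\tau_{n,r}=D_n(r+1)-D_n(r)$. Finally, put

$$G_{n,r}=H(x_{n+1}\mid L_rZ_n)-H(x_{n+1}\mid L_rZ_{n+1})\in[-1,1].$$

**Averages.** A *box* consists of a value of $\rho$ and a set of pairs

$$n_0\le n<n_0+T,\qquad r_0<r\le r_0+R,\qquad\text{where } n_0\ge0,\ r_0\ge2 .$$

A sequence of boxes is *growing* if $T,R\to\infty$; the parameters $n_0,r_0,\rho$ may vary arbitrarily. We write $\langle\xi\rangle$ for the average of $E\xi_{n,r}$ over the box. We write $\xi\approx\xi'$ if $\langle|\xi-\xi'|\rangle\to0$ along the sequence. For the variables (9) and for $G$, a fixed shift of $(n,r)$ changes the average by $o(1)$.

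### IV.2. Basic idea of the proof

The corank is a function of the state, and the law (3) is the one it has when the state is distributed according to vol. We therefore aim to show that the local laws are uniform.

Appending a symbol expands one direction of $V$ and contracts another. As a result, $\beta$ is carried along the lines $n+r=\text{const}$, and $\delta$ along the lines $r-n=\text{const}$. Whenever the next symbol has two possible values, the two quantities can be compared. The comparison shows that the deficit cannot grow on average. It also shows that, in equilibrium, each level is either deterministic or uniform along $\mathcal N_\infty$. Deterministic levels would allow recent symbols to be recovered from the state, and this is incompatible with equilibrium.

This gives uniformity for most $n$. To reach a prescribed $n$ we use the second factor of $\Omega$, which records what happens when symbols are deleted from the beginning of the word. We append symbols until a good time is reached, delete the same number at the beginning, and use stationarity.

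### IV.3. Proof of the theorem

The proof has five steps. The first three are lemmas, proved in the appendices.

**Step 1.** We use the following classical decomposition [14, Ch. II, §1.6]. Every $g\in GL_2(K)$ lies in

$$GL_2(\mathbb F_p[[s]])\;\operatorname{diag}(t^i,t^j)\;SL_2(\mathbb F_p[t]) \tag{10}$$

for a unique pair of integers $i\le j$. Call $j-i$ the *height* of $(g,I)\Gamma$. It depends only on the orbit under $L_0\times L_0'$. Let $h_n$ be the height of $Z_n$.

**LEMMA 1.** —

*(i) We have $h_n\equiv n+1 \pmod 2$. For $P\ge N$,*
$$\kappa(P,N)=\tfrac12\,\big(h_{P+N-1}-(P-N)\big)^+ .$$

*(ii) The family $(h_n)$ is tight, and $\max_{k\le n}D_k^0(0)=o(n)$.*

*(iii) Append $J$ independent uniform symbols to a word, and let $h$ be the resulting height. For fixed $b\ge1$ having the parity of $h$, we have $\Pr(h\ge b)\to p^{1-b}$ as $J\to\infty$. The convergence is uniform over initial words of bounded height.*

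**Step 2.** This step gives the transport relations and the entropy balance.

**LEMMA 2.** — *Along every growing sequence of boxes,*

$$\beta_{n+1,r-1}\approx\alpha_{n,r}\approx\beta_{n,r},\qquad \delta_{n+1,r+1}\approx\gamma_{n,r}\approx\delta_{n,r}, \tag{11}$$

$$(\tau-\beta-\delta)_{n+1,r}\approx(\tau-\beta-\delta)_{n,r}, \tag{12}$$

$$\langle D_{n+1}(r)-D_n(r)\rangle+\langle G\rangle+\langle\delta-\beta\rangle\to0. \tag{13}$$

*Moreover, for all $n\ge0$ and $r\ge m\ge1$,*

$$\sum_{j=1}^m G_{n+j-1,\,r-j}\ \ge\ m\eta-H\big(x_{n+1}^{n+m}\mid L_{r-m}Z_{n+m}\big). \tag{14}$$

**Step 3.** This step shows that the deficit does not grow, and identifies the equilibrium.

**LEMMA 3.** —

*(i) Along every growing sequence of boxes, $\limsup\,\langle D_{n+1}(r)-D_n(r)\rangle\le0$.*

*(ii) Suppose also that $r_0=2$, $R=o(T)$ and $D_{n_0}(0)=o(T)$. Then $\langle\tau\rangle\to0$. In particular, there are times $k\in[n_0,n_0+T)$ with*

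$$D_k(R)-D_k(0)=o(R). \tag{15}$$

**Step 4.** We prove that there are integers $\rho=\rho(n)\to\infty$ such that

$$D_n^{\rho}(0)=o(\rho)\qquad(n\to\infty). \tag{16}$$

First work with $\rho=0$, and put $\Phi_k=R^{-1}\sum_{r=3}^{R+2}D_k^0(r)$. Lemma 3(i) holds for every growing sequence. Hence there is a function $\varepsilon(R)$, decreasing to zero, such that

$$\Phi_n-\Phi_k\le\varepsilon(R)(n-k)\qquad\text{whenever } n-k\ge R. \tag{17}$$

Set

$$\theta_n^2=\max\Big\{\frac1n,\ \varepsilon(\lfloor\sqrt n\rfloor),\ \frac1n\max_{k\le n}D_k^0(0)\Big\},\qquad R=\lceil n\theta_n\rceil .$$

By Lemma 1(ii), $\theta_n\to0$. Thus $\sqrt n\le R=o(n)$, and both $n\varepsilon(R)$ and $\max_{k\le n}D_k^0(0)$ are $o(R)$.

Apply Lemma 3(ii) with $n_0=0$ and $T=\lfloor n/2\rfloor$. It gives $k<n/2$ with $D_k^0(R)=o(R)$, so $\Phi_k=o(R)$ by (7). By (17), $\Phi_n=o(R)$. Since $D_n^0(r)$ increases with $r$,

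$$D_n^0(\lfloor R/2\rfloor)=o(R). \tag{18}$$

We now exchange the two ends of the word. Since $u(\varphi_n)\in\Gamma$, we have $Z_n=(a^{n+1},u(-\varphi_n))\Gamma$. Right multiplication by $(a,a)^{-n-1}$ turns this point into

$$\big(I,\ a^{-n-1}u(-t^{n+1}\varphi_n)\big)\Gamma .$$

Exchanging $s$ with $t$, and the two factors with each other, gives the state of the word $(-x_n,\dots,-x_1)$. These operations preserve vol and carry orbits of $L_0\times L'_\rho$ to orbits of $L_\rho\times L'_0$.

The source $(-x_{-k})$ also satisfies (A.1) and (A.2). Estimate (18) for that source is exactly (16).

**Step 5.** Take $\rho=\rho(n)$ as in (16). Apply Lemma 3(ii) with this $\rho$ and

$$n_0=n,\qquad T=\lfloor\rho/2\rfloor,\qquad R=\lfloor\sqrt\rho\rfloor .$$

We obtain $k\in[n,n+T)$ satisfying (15).

*Randomizing the last symbols.* Let $\omega=x_{k+1}^{k+R}$. Since $Z_k$ is a function of the past,

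$$I(L_RZ_k;\omega)\le H(\omega)-R\eta=o(R).$$

So (15) also holds for the deficits conditioned on $\omega$.

Fix $J\ge1$. By the pigeonhole principle there is $r\in[0,R-J]$ such that the conditional deficit increases by $o(1)$ between levels $r$ and $r+J$. This increase is the mean relative entropy of the conditional density $f^\omega_{L_{r+J}}$ with respect to $f^\omega_{L_r}$. Pinsker's inequality gives

$$E\int\big|f^\omega_{L_{r+J}}-f^\omega_{L_r}\big|\,d\mathrm{vol}\to0 .$$

The second density is $L_r$-invariant. Consequently the laws of $(\omega,L_{r+J}Z_k)$ and $(\omega,L_{r+J}\,gZ_k)$ differ by $o(1)$ in total variation, uniformly in $g\in L_r$.

Choose $g=u(\sum_{i=1}^Jv_is^{r+i-1})$, where the $v_i$ are uniform and independent of each other and of the source. Put $n'=k+r+J$. Apply (6), noting that $a^{r+J}L_{r+J}a^{-r-J}\subset L_0$. The effect of $g$ is to add the $v_i$ to the last $J$ symbols. We conclude:

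(∗) The law of the orbit $(L_0\times L'_\rho)Z(x_1^{n'})$ changes by $o(1)$ when the last $J$ symbols are replaced by independent uniform ones.

*Deleting the first symbols.* Let $j=n'-n$. For large $n$ we have $0\le j\le\rho$. For any word, (5) and the fact that $u(\varphi_j)\in\Gamma$ give

$$Z(x_{j+1}^{n'})\,(a,a)^j=\big(I,\ u(t^j\varphi_j)\,a^j\big)\,Z(x_1^{n'}).$$

Here $u(t^j\varphi_j)\in L_0'$ and $a^jL'_\rho a^{-j}\subset L_0'$. Thus the orbit in (∗) determines the height of $x_{j+1}^{n'}$, which is a word of length exactly $n$.

By stationarity, for each fixed $J$ the law of $h_n$ is within $o(1)$ of the law of the height of $(x_1,\dots,x_{n-J},v_1,\dots,v_J)$. Let $n\to\infty$ and then $J\to\infty$. By Lemma 1(ii) and (iii), for every $b\ge1$,

$$\Pr(h_n\ge b)\to p^{1-b}\qquad\text{as } n\to\infty \text{ with } n+1\equiv b \pmod 2. \tag{19}$$

Together with Lemma 1(i), this proves (a).

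*Characteristic zero.* We use the following result [15, Theorem 1.1]. Given a finite set $\mathcal A\subset\mathbb C$ and finitely many nonzero elements of $\mathbb Z[\mathcal A]$, there are infinitely many primes $p$ admitting a ring homomorphism $\psi:\mathbb Z[\mathcal A]\to\mathbb F_p$ that sends none of these elements to zero.

Apply it to the differences of distinct letters. Then $\psi$ is injective on $\mathcal A$, so $(\psi(x_k))$ satisfies (A.1) and (A.2). A vanishing determinant has vanishing image. By (a), the upper limit of the singularity probability over $\mathbb C$ is at most $1/p$. Since $p$ can be arbitrarily large, (b) follows. ∎

## V. CONCLUSION

For a finite-valued stationary signal that is totally ergodic and has positive entropy, a long transversal filter is fully excited in the shortest possible window with probability tending to one. Over a finite prime field, the limiting law of the corank does not depend on the source at all. The argument uses compactness. It provides neither a rate in $N$ nor a useful lower bound for the least eigenvalue of the excitation matrix.

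## APPENDIX I

*(Proof of Lemma 1)*

**Volumes.** Let $A=\mathbb F_p[t]$. Elementary matrices generate $SL_2(K')$, so $\Gamma$ is dense in that group and $SL_2(K')=L_0'\Gamma$. Also $L_0'\cap\Gamma=SL_2(A)$.

Consider a sheet whose second determinant is one. By these facts and (10), it contains exactly one orbit of $L_0\times L_0'$ for each height $h$ of the appropriate parity. The stabilizer of a point of that orbit has order $p^3-p$ if $h=0$. If $h\ge1$, it corresponds to the triangular matrices of $SL_2(A)$ whose off-diagonal entry has degree at most $h$, and has order $(p-1)p^{h+1}$.

The sheet is the quotient of a unimodular group by a discrete subgroup, so it has an invariant measure, unique up to a factor. The mass of an orbit is inversely proportional to the order of its stabilizer. The total mass is therefore finite, and by translation this is true of every sheet. After normalization, the orbit of height $h$ has volume at least $p^{-h-C}$ for a constant $C$. Hence

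$$D_n^0(0)\le Eh_n+C. \tag{I.1}$$

**Part (i).** Let $\deg$ denote the degree in $t$ on $K$. The degree of a vector is the maximum of the degrees of its coordinates. Consider the lattice

$$\Lambda_n=a^{n+1}u(\varphi_n)A^2=\{(t^{n+1}(B+\varphi_nQ),\,Q):B,Q\in A\}.$$

Its exponents in (10) satisfy $i+j=n+1$, which gives the parity of $h_n$. Its vectors of degree less than $N$ form a space of dimension $(N-i)^++(N-j)^+$.

When $n=P+N-1$, these vectors correspond to the polynomials $Q$ of degree less than $N$ for which the coefficients of $s,\dots,s^P$ in $\varphi_nQ$ vanish. This is the kernel of the Hankel matrix. For $P\ge N$ we have $j\ge N$, and (i) follows.

**Motion of the height.** The exponent $i$ is the least degree of a nonzero vector of $\Lambda_n$. If $h_n\ge1$, a shortest vector is unique up to a scalar.

The matrix $a\,u(d)$ preserves the degree of $v=(v_1,v_2)$ if $\deg(v_1+dv_2)<\deg v$, and otherwise raises it by one. Exactly one $d$ preserves the degree when $\deg v_2=\deg v$, and none does when $\deg v_2<\deg v$. The coordinate $v_2$ is unchanged.

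It follows that $h_{n+1}=h_n\pm1$, the step being upward exactly when some shortest vector keeps its degree. Furthermore:

- after an upward step, exactly one symbol produces another upward step;
- after a downward step, all steps are downward until the height is zero.

Initially $h_0=1$, and exactly one symbol produces an upward step.

**Part (iii).** With uniform symbols, the time needed to reach height zero is tight over initial words of bounded height. Each subsequent excursion rises for $T$ steps and falls for $T$ steps. The successive values of $T$ are independent, with $\Pr(T=k)=(1-1/p)p^{1-k}$ for $k\ge1$.

Hence, after the first zero, the times of the same parity are zeros independently with probability $1-1/p$, and the height is the distance to the nearest zero. The event $h\ge b$ requires $b-1$ specified times not to be zeros. This proves (iii).

**Part (ii).** Put $\iota_k=-\log\Pr(x_k\mid x_{k-1},x_{k-2},\dots)$, so that $E\iota_k=\eta$.

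Suppose $h_n\ge b\ge2$, and let $n-j$ be the last time before $n$ at which the height is one. Then $j\ge b-1$, and the $\lceil j/2\rceil$ steps following $n-j$ are upward. The corresponding symbols therefore form a word prescribed by $x_1^{n-j}$.

Let $S_j$ be the sum of $\iota_k$ over these $\lceil j/2\rceil$ positions. The conditional probability of the observed word, given its past, is $p^{-S_j}$. So the probability that the prescribed word occurs and $S_j\ge\eta j/3$ is at most $p^{-\eta j/3}$. Thus

$$\Pr(h_n\ge b)\le\sum_{j\ge b-1}p^{-\eta j/3}+\Pr\{S_j<\eta j/3\text{ for some }j\ge b-1\}.$$

By stationarity the right side does not depend on $n$. It tends to zero as $b\to\infty$, because $S_j/j\to\eta/2$ almost surely by the ergodic theorem. This proves tightness.

Since $h_k\le k+1$, tightness gives $\max_{k\le n}Eh_k=o(n)$. Now (I.1) completes the proof. ∎

**Linear complexity.** The linear complexity of $x_1^n$ is the least degree of a vector $v\in\Lambda_n\setminus\{0\}$ with $\deg v_2=\deg v$. It equals $i$ after an upward step and $j$ after a downward step, so it is determined by $n$, $h_{n-1}$ and $h_n$. For $b\ge1$ of the parity of $h_n$,

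$$\Pr(h_{n-1}=b-1,\ h_n=b)=\Pr(h_n\ge b)-\Pr(h_{n-1}\ge b+1).$$

Hence (19) determines the limiting joint law of the two heights. This gives the last assertion of Section III.

## APPENDIX II

*(Proof of Lemma 2)*

Call a random variable $\xi$ an *information* if $E\,p^{-\xi}\le1$. With $y=\xi\ln p$, we then have $Ey\ge E(e^{-y}-1+y)$. Therefore $E\xi\ge0$, and $E|\xi|\le\epsilon+C_\epsilon E\xi$ for every $\epsilon>0$. In particular, an array of informations with $\langle\xi\rangle\to0$ satisfies $\xi\approx0$. We use two kinds.

**Two subgroups.** Let $M_1,M_2$ be compact open subgroups whose product is a group. Then

$$\log\frac{f_{M_1\cap M_2}\,f_{M_1M_2}}{f_{M_1}\,f_{M_2}}(Z) \tag{II.1}$$

is an information. Indeed, the required expectation is at most $\int f_{M_1}f_{M_2}/f_{M_1M_2}\,d\mathrm{vol}$. Averaging over $M_1$ replaces $f_{M_2}$ by $f_{M_1M_2}$, so this integral equals one.

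**Conditioning on a few symbols.** Let $\omega$ consist of $c$ symbols at fixed positions relative to $n$, and let $L_{r+1}\subset L\subset L_r$. By Bayes' formula, conditioning on $\omega$ changes $\log(f_L/f_{L_r})(Z_n)$ by

$$\log\frac{\Pr(\omega\mid LZ_n)}{\Pr(\omega\mid L_rZ_n)}. \tag{II.2}$$

This is an information, and its mean is at most $I(\omega;L_{r+1}Z_n\mid L_rZ_n)$. By the chain rule,

$$\sum_r I(\omega;L_{r+1}Z_n\mid L_rZ_n)\le c. \tag{II.3}$$

So (II.2) is $\approx0$. There are only boundedly many intermediate groups $L$, so this remains true when $L$ is chosen as a function of $\omega$.

**Transport.** Let $L(i,j,k)$ consist of the matrices of determinant one whose upper right entry is $0$ modulo $s^i$, whose diagonal entries are $1$ modulo $s^j$, and whose lower left entry is $0$ modulo $s^k$. For all triples used below this is a group, and

$$a^{-1}L(i,j,k)\,a=L(i+1,j,k-1).$$

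Let $\tilde Z=u(x_{n+1})Z_n$, and let $\tilde f$ denote the densities of its conditional law given $x_{n+1}$. Write

$$[i,j,k]=\log\tilde f_{L(r+i,\,r+j,\,r+k)}(\tilde Z).$$

If $L$ is the preimage in $L_r$ of a subspace $W\subset V$, then

$$\log(f_L/f_{L_r})(Z_n)=\operatorname{codim}W+\log\pi_{n,r}(W).$$

Conjugation by $u(d)$ preserves $\mathcal N_\infty$ and $\mathcal P_\infty$. Hence (II.2), with $\omega=x_{n+1}$, gives

$$\begin{aligned}
\alpha_{n,r}&\approx[1,0,0]-[0,0,0], &\qquad \beta_{n,r}&\approx[1,1,1]-[0,1,1],\\
\gamma_{n,r}&\approx[1,1,1]-[1,1,0], & \delta_{n,r}&\approx[0,0,1]-[0,0,0],\\
\tau_{n,r}&\approx[1,1,1]-[0,0,0].
\end{aligned}$$

Since $Z_{n+1}=a\tilde Z$, the formulas for $\beta,\delta,\tau$ hold at time $n+1$ with each $[i,j,k]$ replaced by $[i+1,j,k-1]$. To pass to level $r-1$, subtract one from every index. We obtain

$$\alpha_{n,r}-\beta_{n+1,r-1}\approx\xi^1\approx\delta_{n+1,r}-\gamma_{n,r-1},$$

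$$\beta_{n,r}-\alpha_{n,r}\approx\xi^2,\qquad \gamma_{n,r}-\delta_{n,r}\approx\xi^3,$$

where

$$\begin{aligned}
\xi^1&=[1,0,0]+[0,0,-1]-[0,0,0]-[1,0,-1],\\
\xi^2&=[1,1,1]+[0,0,0]-[0,1,1]-[1,0,0],\\
\xi^3&=[1,1,1]+[0,0,0]-[1,1,0]-[0,0,1].
\end{aligned}$$

Each $\xi^i$ has the form (II.1): the first two groups are the intersection and the product of the last two. Fixed shifts do not affect limiting averages, so $\langle\xi^1+\xi^2\rangle\to0$ and $\langle\xi^1+\xi^3\rangle\to0$. Hence every $\xi^i\approx0$, which proves (11).

The same formulas give

$$(\tau-\beta-\delta)_{n+1,r}\approx[1,1,0]-[1,0,0]\approx(\tau-\alpha-\gamma)_{n,r},$$

and (12) follows from (11).

**Balance.** The variable $[1,0,-1]-[0,0,0]$ has expectation

$$D_{n+1}(r)+I(L_rZ_{n+1};x_{n+1})-D_n(r)-I(L_rZ_n;x_{n+1}),$$

which equals $D_{n+1}(r)-D_n(r)+G_{n,r}$. The same variable is $\approx\alpha_{n,r}-\delta_{n+1,r}$. With (11), this proves (13).

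**Proof of (14).** Put $y_j=x_{n+j}$, $W_j=L_{r-j}Z_{n+j}$ and $A_j=H(y_1^j\mid W_j)$, with $A_0=0$. By (6), $W_j$ is a function of $(W_{j-1},y_j)$. Therefore

$$\begin{aligned}
A_j&\ge H(y_j\mid W_j)+H(y_1^{j-1}\mid W_{j-1},y_j)\\
&=H(y_j\mid W_j)+A_{j-1}+H(y_j\mid W_{j-1},y_1^{j-1})-H(y_j\mid W_{j-1})\\
&\ge A_{j-1}+\eta-G_{n+j-1,\,r-j}.
\end{aligned}$$

The last line uses two facts. The pair $(W_{j-1},y_1^{j-1})$ is a function of the past of $y_j$, and $W_{j-1}$ determines $L_{r-j}Z_{n+j-1}$. Summing over $j$ gives (14). ∎

## APPENDIX III

*(Proof of Lemma 3)*

Averaging (14) with $m$ fixed gives $\liminf\langle G\rangle\ge\eta-H(x_1^m)/m$. Letting $m\to\infty$,

$$\liminf\langle G\rangle\ge0. \tag{III.1}$$

**The limiting array.** Choose $(n,r)$ uniformly in the box, independently of the source, and consider

$$\big((\pi_{n+i,r+j})_{i,j\in\mathbb Z},\ (x_{n+i})_{i\in\mathbb Z}\big).$$

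Undefined entries are taken to be uniform. This array lies in a compact metrizable space. It suffices to prove our assertions along subsequences on which it converges in law.

We use the same letters for the limit, now indexed by $\mathbb Z^2$. Its law is invariant under both shifts, and its symbol sequence has the law of the source. By (8), $\pi(0)>0$ almost surely, and the means of the variables (9) converge. The relations (11) and (12) become almost sure equalities.

Let $q_n$ be the conditional law of $x_{n+1}$ given $(x_k)_{k\le n}$. The limit has two further properties.

*(P1) The conditional law of $x_{n+1}$ given $(x_k)_{k\le n}$ and $\pi_{n,r}$ is $q_n$.*

Before passage to the limit this holds because $Z_n$ is a function of the past. It persists because the law of the symbols is fixed, and $q_0$ can be approximated in $L^1$ by functions of finitely many symbols.

*(P2) For $\pi=\pi_{n,r}$ and every bounded measurable $\Theta$,*

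$$E\,\Theta(\pi,x)=E\sum_w\pi(w)\,\Theta\big(\pi(w+\cdot),x\big).$$

It suffices to consider continuous $\Theta$ depending on a finite block $\omega$ of symbols. Before passage to the limit, (8) gives the identity exactly for the local law $\pi^\omega$ conditioned on $\omega$. By (8) again, the mean relative entropy of $\pi^\omega$ with respect to $\pi$ is $I(\omega;L_{r+1}Z_n\mid L_rZ_n)$. Its average over the box tends to zero by (II.3), and (P2) follows.

By (P2), an almost sure identity for $(\pi,x)$ also holds after recentring $\pi$ at any point of its support.

**Proof of (i).** Let $\mathcal S$ be the set of times $n$ at which $q_n$ has at least two atoms. By (A.2), $\Pr(0\in\mathcal S)>0$. By (11) and (P1), almost surely

$$\alpha_d(\pi_{n,r})=\beta_{n,r},\qquad \gamma_d(\pi_{n,r})=\delta_{n,r}\qquad\text{for every atom } d \text{ of } q_n. \tag{III.2}$$

Omit the indices $(0,0)$. Since $\beta=\beta_{j,-j}$, stationarity gives $E[1_{0\in\mathcal S}\,\beta]=E[1_{j\in\mathcal S}\,\beta]$ for every $j$. Averaging over $j$ and using the ergodic theorem shows that this equals $\Pr(0\in\mathcal S)\,E\beta$. The same argument applies to $\delta=\delta_{j,j}$.

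On the event $0\in\mathcal S$, choose distinct atoms $d,e$ of $q_0$ as functions of the past. By (III.2),

$$\delta-\beta=\gamma_e-\alpha_d=\log\frac{\pi(0)}{\pi(\mathcal N_e)\,\pi(\mathcal P_d)} .$$

Since $V=\mathcal N_e\oplus\mathcal P_d$, property (P2) gives

$$\Pr(0\in\mathcal S)\,E(\delta-\beta)=E\Big[1_{0\in\mathcal S}\;I_\pi\big(\lambda_d(w);\,w+\mathcal N_e\big)\Big]\ge0. \tag{III.3}$$

Here $I_\pi$ is the mutual information when $w$ has law $\pi$. Thus $\liminf\langle\delta-\beta\rangle\ge0$. With (13) and (III.1), this proves (i).

**The case of equality.** Assume the hypotheses of (ii). Consider any growing boxes with the same times and with levels of order $O(R)$. By (7),

$$\langle D_{n+1}(r)-D_n(r)\rangle\ge-\big(D_{n_0}(0)+O(R)\big)/T\to0 .$$

By (13), (III.1) and (III.3), all such boxes satisfy

$$\langle G\rangle\to0,\qquad\langle\delta-\beta\rangle\to0. \tag{III.4}$$

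Return to a limiting array for the boxes with $r_0=2$. The mutual information in (III.3) now vanishes. Hence, on the event $0\in\mathcal S$,

$$\alpha_d=\alpha_e=\beta=\delta=\gamma_d=\gamma_e$$

for $\pi$ recentred at any point of its support.

Let $w$ have law $\pi$, and put $U=\lambda_d(w)$ and $U'=\lambda_e(w)$. Since $U'$ is a function of $w+\mathcal N_e$, it is independent of $U$. The identities $\alpha_d=\alpha_e=\gamma_\infty$ say that each of $U,U'$ is independent of $w+\mathcal N_\infty$. Each is therefore independent of $U'-U$.

For every possible value $c$ of $U$, the law of $U'$ is thus the law of $c+(U'-U)$. Since $p$ is prime, either $U$ is constant or $U'$ is uniform.

In the first case the common value above is $1$. In the second it is $0$, and $\pi$ is invariant under $\mathcal N_\infty$, $\mathcal N_d$ and $\mathcal N_e$, hence uniform on $V$. Almost surely, therefore, for all $n\in\mathcal S$ and all $r$,

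$$\beta_{n,r}=\delta_{n,r}\in\{0,1\},\qquad\text{and}\qquad \beta_{n,r}=0\ \Rightarrow\ \tau_{n,r}=0. \tag{III.5}$$

By (11) we can write $\beta_{n,r}=b(r+n)$ and $\delta_{n,r}=b'(r-n)$. Then (III.5) shows that $b$ takes values in $\{0,1\}$ and has period $2(n-n')$ for all $n,n'\in\mathcal S$.

By (A.1), the set $\mathcal S$ almost surely meets every residue class to every modulus. Its differences therefore generate $\mathbb Z$. Consequently

$$\beta_{n,r}=\beta_{n,r+2}\in\{0,1\}\qquad\text{for all } n,r. \tag{III.6}$$

**Exclusion of the value 1.** We return to the original process, along the chosen subsequence. Let $m=R+3$. Average (14) over $n_0\le n<n_0+T$ and $3m<r\le3m+R$.

Each term on the left is $o(1)$, uniformly in $j$. Indeed, (III.4) applies to every choice of the boxes concerned, and a time shift of at most $m=o(T)$ is negligible. Since $r-m\ge2m$, we obtain

$$\frac1{mT}\sum_n H\big(x_{n+1}^{n+m}\mid L_{2m}Z_{n+m}\big)\ge\eta-o(1). \tag{III.7}$$

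We bound this entropy from above by predicting the symbols in order. Because $a^{-m}L_{2m}a^m\subset L_m$, the cell $L_{2m}Z_{n+m}$ determines

$$L_m\,u\Big(\sum_{i=1}^m x_{n+i}s^{i-1}\Big)Z_n .$$

For $3\le r<m$, this cell and the symbols $x_{n+1}^{n+r}$ together determine $L_{r+1}u(x_{n+r+1}s^r)Z_n$. They therefore determine the probability $Q$ on $\mathbb F_p$ defined by

$$Q(d)\ \propto\ f_{L_{r+1}}\big(u((x_{n+r+1}-d)s^r)Z_n\big).$$

Up to relabelling, $Q$ is $\pi_{n,r}$ conditioned on $\mathcal N_\infty$. In particular,

$$-\log Q(x_{n+r+1})=1-\beta_{n,r}.$$

Let $\chi_{n,r}$ be the indicator that $Q$ has an atom of mass greater than $2/3$. Predict $x_{n+r+1}$ with $Q$ when $\chi_{n,r}=1$, and with its conditional law given $x_{n+1}^{n+r}$ otherwise.

As $r\to\infty$, the logarithmic loss of the second predictor differs by $o(1)$ in $L^1$ from the variable $\iota_{n+r+1}$ of Appendix I. Indeed, the difference is an information whose mean tends to zero. A conditional entropy is at most the expected logarithmic loss of any predictor. So the chain rule and (III.7) give

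$$\eta\le\langle\chi(1-\beta)\rangle+\langle(1-\chi_{n,r})\,\iota_{n+r+1}\rangle+o(1). \tag{III.8}$$

In the limiting array, (III.6) and (P2) show that the conditional law on $\mathcal N_\infty$ is a point mass when $\beta=1$ and is uniform when $\beta=0$. Hence $\chi\approx\beta$, the first term on the right of (III.8) tends to zero, and $\chi_{n,r}\approx\chi_{n,r+2}$.

For fixed $J$, we may therefore replace $\iota_{n+r+1}$ in the second term by $J^{-1}\sum_{j=0}^{J-1}\iota_{n+r+1+2j}$, at the cost of an error $o(1)$. The shift by two is ergodic, so this average tends to $\eta$ in $L^1$ as $J\to\infty$, uniformly in $(n,r)$ by stationarity. Thus (III.8) yields

$$\eta\le\eta\,\Pr(\beta=0).$$

Since $\eta>0$, we have $\beta=0$ almost surely in the limiting array. By (III.5), $\delta_{n,r}=\tau_{n,r}=0$ for all $n\in\mathcal S$ and all $r$. The identities (11) and (12) extend this to every $n$. Hence $\langle\tau\rangle\to0$.

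Finally, $R\langle\tau\rangle$ is the average of $D_k(R+3)-D_k(3)$ over $n_0\le k<n_0+T$. With (7), this gives (15). ∎
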